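# Apparent and true calibration cannot agree for free: lower bounds for all estimators in logistic regression with many more than $\sqrt n$ predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Ebrahim (2026) showed that ridge shrinkage makes a correctly specified logistic model fail its calibration check on the development data. We ask whether some other estimator of the coefficients could pass the check and also be calibrated in new patients, as maximum likelihood does in fixed dimension.

Take any fixed design with $n$ patients and $p$ linearly independent predictors, and draw the true index from an isotropic Gaussian law with fixed standard deviation $\gamma$. For every estimator, the standardized apparent calibration-slope score then exceeds the true one by $2\rho p/(\gamma\sqrt n)+O_p(1)$, where $\rho$ is the correlation between the fitted and true indices. When $p\gg\sqrt n$, the two agree only for an uninformative fit.

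Information about the covariate distribution makes agreement possible, and we find its exact price. Suppose that the predictors are sub-Gaussian, the signal is bounded and non-degenerate, $\sqrt n\ll p\ll n$, and $N$ further patients have covariates but no outcomes. Require the mean intercept and slope scores to be $O_p(n^{-1/2})$ in both the sample and the population. The local minimax excess deviance is then asymptotically $1+(1+n/N)/\vartheta$ times that of maximum likelihood, for an explicit design constant $\vartheta<0.44$. Even with the covariate distribution known, this factor exceeds $3.27$ for every such design, and $5.65$ for Gaussian predictors at prevalence one half. When $p=O(\sqrt n)$, maximum likelihood meets the requirement.

## 1. Introduction

A clinical prediction model usually has its calibration checked twice. The developers compare predicted with observed risks in the patients used for fitting, and later the comparison is repeated in new patients. The first check measures *apparent* calibration and the second estimates *true* calibration. A correct logistic model with few predictors, fitted by maximum likelihood, satisfies both up to sampling error.

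Ebrahim (2026) examined what happens outside that setting. The glaucoma model in that paper has $196$ eyes and $62$ predictors, needs a penalty to be fitted, and has an apparent calibration slope of $2.43$. The paper shows that ridge shrinkage displaces the residuals, so that the Hosmer–Lemeshow test rejects correct models. It also separates the structural null, that the logistic form is right, from the calibration null, that the deployed risks are right. Its remedy keeps the estimator and corrects the test.

We study the other remedy, which is to keep the check and change the estimator. One might hope that a better penalty, tuning rule or rescaling would restore the classical situation, in which a correct model is calibrated and is seen to be. We determine how far that hope can be realized.

### 1.1. Three settings

The answer depends on what is known about the patients to whom the model will be applied. In all three settings $p/\sqrt n\to\infty$.

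(a) If the new patients have the same covariates as the old, and the true index points in a random direction, apparent and true calibration can agree only when the fitted index is asymptotically uncorrelated with the true one. This follows from a finite-sample law that holds for every design (Proposition 1).

(b) If the new patients come from an unknown population, agreement can be incompatible with consistency. A single categorical predictor is enough to show this (Proposition 2).

(c) If extra covariate data are available, agreement can be bought with accuracy. For sub-Gaussian predictors with $p=o(n)$, we bound the cost from below for every smooth calibration check (Proposition 3). Under a non-degeneracy condition we construct estimators that come arbitrarily close to the bound (Proposition 4). For the usual check of intercept and slope, the cost is at least that of discarding two thirds of the outcomes (Proposition 5).

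The exact constant in (c) is the main result.

### 1.2. Relation to earlier work

Optimism is well understood for particular estimators. Copas (1983) and van Houwelingen and le Cessie (1990) approximate the true slope of a maximum likelihood fit, and Efron (1986) expresses expected optimism as a covariance. For Gaussian predictors with $p$ proportional to $n$, Sur and Candès (2019) and Bai et al. (2021) describe the bias and overconfidence of maximum likelihood. In the same regime Park and Lee (2026) obtain its limiting apparent and external performance, and Sterzinger (2026) gives the calibration map of a penalized fit. In fixed dimension Tricella (2026) builds apparent calibration into the fitting criterion. Carrell et al. (2022) study the gap between training and test calibration empirically.

The closest bounds over *all* estimators that we know are those of Cheng et al. (2022) and Cheng and Barber (2026). They bound the prediction cost of constraining the training error in overparameterized linear regression. Their constraint concerns an observable quantity. Ours ties an observable quantity to an unobservable one, and its cost depends on knowledge of the covariate distribution.

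The underlying fact that an accurate estimator must be correlated with the score is not new. It drives the van Trees inequality (Gill and Levit, 1995) and the score attack of Cai et al. (2023), and Lemma 1 is an exponential form of it. Putting unlabelled covariates into an estimating equation is also an existing idea (Yuval and Rosset, 2020), though used there to improve accuracy.

Section 2 gives the two impossibility results. Section 3 gives the lower bound and the construction, and Section 4 evaluates the price. Short proofs are in the text, and the others are in the supplementary material at the end.

## 2. Optimism of an arbitrary estimator

### 2.1. Notation

Write $\sigma(t)=(1+e^{-t})^{-1}$ and $w=\sigma(1-\sigma)$. The covariate vector $x\in\mathbb R^d$, $d=p+1$, has first coordinate $1$. The model
$$\Pr(y=1\mid x)=\sigma(\eta),\qquad \eta=x^\top\beta,$$
is correct throughout. An *estimator* $b$ is any measurable, possibly randomized, function of the data with values in $\mathbb R^d$. When the covariates are random, $Q$ is their law, $P$ is the law of $(x,y)$, and $P_n$ is the empirical law of $n$ independent observations.

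### 2.2. Apparent and true calibration

A calibration check compares the residuals with functions $h_1,\dots,h_k$ of the fitted index. Put $f_j(t,y)=\{y-\sigma(t)\}h_j(t)$ and
$$A_j(b)=P_nf_j(x^\top b,y),\qquad T_j(b)=Pf_j(x^\top b,y),\qquad \Delta_j(b)=A_j(b)-T_j(b).\tag{1}$$
These are the apparent score, the true score and the *optimism*. The calibration null of Ebrahim (2026) makes every $T_j$ zero. The functions $1$ and $t$ give the check of intercept and slope due to Cox (1958).

A sample of size $n$ resolves these scores to order $n^{-1/2}$. We call an estimator *doubly calibrated* if $A(b)$ and $T(b)$ are both $O_p(n^{-1/2})$, and *faithful* if $\Delta(b)=O_p(n^{-1/2})$. A doubly calibrated estimator is faithful, so it suffices to prove lower bounds for faithful estimators.

All the lower bounds use the following lemma.

**Lemma 1.** *Let a Euclidean parameter $\theta$ and data $\mathcal D$ have joint density $\exp\{L(\theta,\mathcal D)\}$ with respect to the product of Lebesgue measure and a $\sigma$-finite measure, with $L$ finite and twice continuously differentiable in $\theta$. Let $\Lambda=\Lambda(\mathcal D)$ be positive definite and write $\|v\|_\Lambda^2=v^\top\Lambda v$. Fix $t>0$ and a set $\Theta$, and suppose that $-\nabla^2L(\theta+v,\mathcal D)\preceq\Lambda$ whenever $\theta\in\Theta$ and $\|v\|_\Lambda\le t$. Then every statistic $u=u(\mathcal D)$ satisfies*
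$$\Pr\{\theta\in\Theta,\ |u^\top\nabla L(\theta,\mathcal D)|>t\|u\|_\Lambda\}\le2e^{-t^2/2}.$$

*Proof.* Take $v=\pm tu/\|u\|_\Lambda$, or $v=0$ if $u=0$. For fixed data $v$ is constant, so translation invariance of Lebesgue measure gives
$$\mathbb E\exp\{L(\theta+v,\mathcal D)-L(\theta,\mathcal D)\}=1.$$
For $\theta\in\Theta$ the exponent is at least $v^\top\nabla L-t^2/2$. Markov's inequality gives $\Pr(\theta\in\Theta,\ v^\top\nabla L>t^2)\le e^{-t^2/2}$ for each sign. ∎

### 2.3. The optimism law for a fixed design

Fix the design matrix $X$, and let $\mathcal V$ be the space of centred vectors in its column span. In this subsection $p=\dim\mathcal V\ge1$. Draw the true index as
$$\boldsymbol\eta=\alpha\mathbf 1+\gamma\sqrt{n/p}\;Z,\qquad Z\text{ standard normal on }\mathcal V,\tag{2}$$
so that its expected sample variance is $\gamma^2>0$. Let $\boldsymbol\pi=\sigma(\boldsymbol\eta)$.

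For an estimator $b$, let $u$ be $Xb$ minus its mean, and let $\rho$ be the sample correlation of $Xb$ with $\boldsymbol\eta$. The reported risks $\hat{\boldsymbol\pi}\in(0,1)^n$ may be $\sigma(Xb)$ or any recalibration of it. Define
$$z_{\rm app}=\frac{2u^\top(\boldsymbol y-\hat{\boldsymbol\pi})}{\|u\|},\qquad z_{\rm true}=\frac{2u^\top(\boldsymbol\pi-\hat{\boldsymbol\pi})}{\|u\|}.$$
The first is the slope score divided by its largest possible standard error. The second is its mean over fresh outcomes at the same covariates.

For any grouping of the patients, which may depend on the data, let $H_{\rm app}$ be the Hosmer–Lemeshow statistic. Let $H_{\rm true}$ be the same expression with $\boldsymbol\pi$ in place of $\boldsymbol y$, and let $\omega^2$ be the within-group share of $\|u\|^2$. If $u=0$, set $\rho$, $\omega$ and both scores to zero.

**Proposition 1.** *Under (2), for every design, every estimator and every $t>0$, the following both hold with probability at least $1-5e^{-t^2/2}$:*
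$$\Bigl|z_{\rm app}-z_{\rm true}-\frac{2\rho p}{\gamma\sqrt n}\Bigr|\le t\Bigl(1+\frac4\gamma\sqrt{\frac pn}\Bigr),\tag{3}$$
$$H_{\rm app}^{1/2}+H_{\rm true}^{1/2}\ge\sqrt n\Bigl(\frac{2|\rho|p}{\gamma n}-\omega\Bigr)-t\Bigl(2+\frac4\gamma\sqrt{\frac pn}\Bigr).\tag{4}$$

*Proof.* Put $\tau=\gamma\sqrt{n/p}$ and $\varepsilon=\boldsymbol y-\boldsymbol\pi$, so that $z_{\rm app}-z_{\rm true}=2u^\top\varepsilon/\|u\|$. Apply Lemma 1 to $\theta=\tau Z\in\mathcal V$. The gradient is the projection of $\varepsilon$ on $\mathcal V$ minus $Z/\tau$, and we may take $\Lambda=(1/4+\tau^{-2})I$. Outside an event of probability $2e^{-t^2/2}$,
$$\Bigl|\frac{u^\top\varepsilon}{\|u\|}-\frac{\rho\|Z\|}{\tau}\Bigr|\le t\Bigl(\frac12+\frac1\tau\Bigr).$$
The Chernoff bounds for a chi-squared variable give $\bigl|\|Z\|-\sqrt p\bigr|\le t$ outside another event of that probability. This proves (3).

Let $\Pi$ be the projection that averages within groups. The Hosmer–Lemeshow denominator of a group is at most a quarter of its size. Hence $H_{\rm app}^{1/2}\ge2\|\Pi(\boldsymbol y-\hat{\boldsymbol\pi})\|$, and similarly for $H_{\rm true}$. Splitting $u$ into $\Pi u$ and $u-\Pi u$ gives
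$$|z_{\rm app}-z_{\rm true}|\le2\|\Pi\varepsilon\|+2\omega\|\varepsilon\|\le H_{\rm app}^{1/2}+H_{\rm true}^{1/2}+2\omega\|\varepsilon\|.$$
Given $\boldsymbol\eta$, the $\varepsilon_i^2$ are independent, lie in $[0,1]$ and have means at most $1/4$. Hoeffding's inequality gives $4\|\varepsilon\|^2\le n+2t\sqrt n\le(\sqrt n+t)^2$ outside an event of probability $e^{-t^2/2}$. Since $\omega\le1$, (4) follows. ∎

We draw three consequences.

(a) The estimator enters the leading term of (3) only through $\rho$. Shrinking or rescaling a fit moves miscalibration between the development sample and the new outcomes, but it reduces that term only by reducing $\rho$. For fixed $\gamma$, if both scores are $O_p(1)$ then $\rho=O_p(\sqrt n/p)$.

(b) This $\rho$ is the sample version of the correlation in the attenuation law of Ebrahim (2026, Proposition 3). There a large $\rho$ is what gives a grouped test power. Here it also separates apparent from true calibration.

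(c) When $2|\rho|p/(\gamma n)$ exceeds $\omega$ by a fixed margin, at least one of the two Hosmer–Lemeshow quantities is of order $n$ or larger. A normally distributed index cut into deciles has $\omega\approx0.20$. The bound (4) says nothing when $p/n$ is small compared with $\gamma\omega$.

### 2.4. An unknown population

Calibration in a population leaves more room than (3) does, because the new patients have different covariates. The next example shows that the extra room need not be enough even for consistency.

**Proposition 2.** *Let the only predictor be categorical with $d$ levels, where $d\le n$ and $d/\sqrt n\to\infty$. Draw the level probabilities $q$ from the Dirichlet$(2,\dots,2)$ law and, independently, the log odds $\beta_1,\dots,\beta_d$ as independent standard normal variables. For any estimator $b$ of the log odds, put $R=\sum_jq_j(b_j-\beta_j)^2$. Under the joint law, on the event $R\le1$, the optimism for $h(t)=t$ satisfies*
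$$\Delta(b)\ge\frac dn\bigl\{1-(2+\sqrt2)R^{1/2}-o_p(1)\bigr\}.\tag{5}$$
*In particular, if $\Delta(b)=o_p(d/n)$ then $\Pr(R>1/12)\to1$.*

*Proof.* Let level $j$ have $n_j$ patients and $Y_j$ events, and put $g_j=b_j\{\sigma(\beta_j)-\sigma(b_j)\}$. Then
$$n\Delta(b)=\sum_jb_j\{Y_j-n_j\sigma(\beta_j)\}+\sum_j(n_j-nq_j)g_j.\tag{6}$$
Clearly $|g_j|\le|b_j|$. We also have $|g_j|\le|b_j-\beta_j|$. This is immediate if $b_j\beta_j\le0$. Otherwise, concavity of $\sigma$ on $[0,\infty)$ and symmetry bound the slope of the chord between $b_j$ and $\beta_j$ by $1/(2|b_j|)$.

Put $M=n+2d$, $\bar q_j=(n_j+2)/M$ and $s^2=\sum_j\bar q_jb_j^2$. Lemma 1, with $\theta=\beta$ and $\Lambda=\mathrm{diag}(1+n_j/4)$, shows that the first sum in (6) is $\sum_jb_j\beta_j+O_p(\sqrt n)\,s$.

Given the data and $\beta$, the vector $q$ is Dirichlet with parameters $n_j+2$. Thus $\sum_jq_jg_j$ has conditional mean $\sum_j\bar q_jg_j$ and conditional variance at most $s^2/M$. Since
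$$n_j-nq_j=M(\bar q_j-q_j)+2(dq_j-1),$$
the second sum in (6) is $2\sum_j(dq_j-1)g_j+O_p(\sqrt n)\,s$.

To bound $s$, use $s^4\le(\sum_jq_jb_j^2)(\sum_j\bar q_j^2b_j^2/q_j)$. The conditional mean of $1/q_j$ is $(M-1)/(n_j+1)\le2/\bar q_j$, so the second factor is $O_p(1)\,s^2$. Hence $s^2=O_p(1)\sum_jq_jb_j^2$, which is $O_p(1)$ on the event $R\le1$.

By the Cauchy–Schwarz inequality, the two main terms add to at least
$$\sum_j\beta_j^2-R^{1/2}\Bigl[\Bigl(\sum_j\frac{\beta_j^2}{q_j}\Bigr)^{1/2}+2\Bigl(\sum_j\frac1{q_j}-d^2\Bigr)^{1/2}\Bigr].$$
Write $q_j=Z_j/\sum_lZ_l$ with independent Gamma$(2)$ variables, for which $\mathbb EZ_j=2$ and $\mathbb EZ_j^{-1}=1$. By the law of large numbers, $\sum_j\beta_j^2/q_j$ and $\sum_j1/q_j$ are both $2d^2\{1+o_p(1)\}$, and $\sum_j\beta_j^2=d\{1+o_p(1)\}$. This proves (5). The last assertion follows from $(2+\sqrt2)^2<12$. ∎

Without the constraint the problem is easy when $d=o(n)$. The number of patients at a typical level tends to infinity, and the posterior mean has $R\to0$ in probability. A faithful estimator keeps an error of $1/12$ in that same range.

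## 3. The price of a faithful estimator

### 3.1. Regularity conditions

We now observe $n$ pairs from $P$ and $N\ge0$ further independent covariate vectors from $Q$. Accuracy is measured by the excess deviance in a new patient,
$$\mathcal E(b)=2\,\mathbb E_Q\,\mathrm{KL}\bigl[\mathrm{Bern}\{\sigma(x^\top\beta)\}\,\big\|\,\mathrm{Bern}\{\sigma(x^\top b)\}\bigr].$$

Fix a sequence of models $(\beta_0,Q_0)$. With expectations taken under that model, define
$$F=\mathbb E\{w(\eta)xx^\top\},\qquad B_j=\mathbb E\{w(\eta)h_j'(\eta)xx^\top\},\qquad c_j=wh_j,$$
$$\psi_j=\{y-\sigma(\eta)\}\{h_j'(\eta)x-B_jF^{-1}x\},\qquad \phi_j=c_j(\eta)x-\mathbb E\{c_j(\eta)x\}.$$
We assume the following, for a constant $K$.

(R1) For every unit vector $u$, $\mathbb E\exp\{(u^\top x)^2/K^2\}\le2$. Also $F\succeq I/K$ and $\|\beta_0\|\le K$, and the non-intercept part of $\beta_0$ has norm at least $1/K$.

(R2) The functions $h_1,\dots,h_k$ are fixed and have bounded first and second derivatives.

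(R3) $d\to\infty$, $\kappa=d/n\to0$, $N/(n+N)\to r\in[0,1]$, and the following limits exist:
$$\ell_j=\lim\frac{\mathrm{tr}(F^{-1}B_j)}d,\qquad\Gamma^\psi_{jl}=\lim\frac{\mathbb E(\psi_j^\top F^{-1}\psi_l)}d,\qquad\Gamma^\phi_{jl}=\lim\frac{\mathbb E(\phi_j^\top F^{-1}\phi_l)}d.$$

Condition (R1) need only hold after an invertible affine change of the predictors, so it does not exclude collinearity. The limits in (R3) always exist along a subsequence.

Choose $\epsilon_n\to0$ with $\epsilon_n/\sqrt\kappa\to\infty$. Let $\mathcal N_n$ consist of the models $(\beta,Q)$ for which $\|\beta-\beta_0\|\le\epsilon_n$, the total variation distance from $Q$ to $Q_0$ is at most $\epsilon_n$, and $Q$ satisfies the moment bound in (R1) with $2K$ in place of $K$. We also allow the covariate law to be known. In that case $\mathcal N_n$ is restricted to $Q=Q_0$ and we put $r=1$.

The supplementary material shows that, uniformly over $\mathcal N_n$, the maximum likelihood estimator satisfies
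$$\mathcal E(\hat\beta)=\kappa\{1+o_p(1)\},\qquad\Delta(\hat\beta)=\kappa\{\ell+o_p(1)\}+O_p(n^{-1/2}).\tag{7}$$
It is therefore faithful when $d=O(\sqrt n)$. If $\ell\ne0$, it is not faithful when $d/\sqrt n\to\infty$.

### 3.2. The lower bound

Put $\Gamma=\Gamma^\psi+r\Gamma^\phi$, and define the *price*
$$\mathcal P=1+\sup_{a\in\mathbb R^k}\bigl(2a^\top\ell-a^\top\Gamma a\bigr)\in[1,\infty].\tag{8}$$
When $\Gamma$ is invertible, $\mathcal P=1+\ell^\top\Gamma^{-1}\ell$.

**Proposition 3.** *Assume (R1)–(R3) and $d/\sqrt n\to\infty$. Let $b$ be any estimator, which may use knowledge of $(\beta_0,Q_0)$, such that $\Delta(b)=o_p(\kappa)$ uniformly over $\mathcal N_n$. Then for every $c<\mathcal P$,*
$$\sup_{\mathcal N_n}\Pr\{\mathcal E(b)>c\kappa\}\to1.$$
*In particular this holds for every uniformly faithful estimator.*

The idea of the proof is as follows. To first order, the optimism is the inner product of $b-\beta$ with a random gradient. That gradient has three parts: a linear function of the likelihood score, the sampling error of the pooled covariates, and a remainder $U$ that can be estimated. By Lemma 1, an adjustment to $\hat\beta$ cannot align itself with the first two. It must act along $U$, which is uncorrelated with the score, and so it adds to the error.

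**Remark 1.** Inequality (S.9) of the proof also prices partial removal. If $\Delta(b)=(1-\chi)\kappa\ell+o_p(\kappa)$ for a fixed $\chi\in(0,1]$, the conclusion holds with $1+\chi^2(\mathcal P-1)$ in place of $\mathcal P$.

### 3.3. Removal of the optimism

Fix $\zeta\in(0,1)$. The estimator that approaches the bound is built in four steps.

(a) Hold out $\lfloor\zeta n\rfloor$ patients, with empirical law $P_2$. Let $P_1$ be the empirical law of the others, $\hat\beta$ their maximum likelihood estimate, and $\hat\eta=x^\top\hat\beta$. Let $\bar P$ be the empirical law of all covariate vectors not held out, including the $N$ unlabelled ones. If $Q$ is known, take $\bar P=Q$.

(b) For each $j$ compute
$$\hat U_j=P_1\bigl[\{y-\sigma(\hat\eta)\}h_j'(\hat\eta)x\bigr]-(P_1-\bar P)\{c_j(\hat\eta)x\},$$
and let $\hat\beta^{(j)}$ solve $P_1[\{y-\sigma(x^\top b)\}x]=\hat U_j$. This is a logistic fit with a linear penalty.

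(c) With $e=(1,0,\dots,0)^\top$, form the family
$$b(a,s)=\hat\beta+\sum_ja_j(\hat\beta^{(j)}-\hat\beta)+\sqrt\kappa\,(s_1e+s_2\hat\beta),\qquad(a,s)\in\mathbb R^{k+2}.$$

(d) Report $\tilde\beta=b(a,s)$ at the solution $(a,s)$ of smallest norm of the $k+2$ equations
$$(P_1-P_2)f_j(x^\top b,y)=0\quad(j\le k),\qquad P_n\bigl[\{y-\sigma(x^\top b)\}(1,x^\top b)\bigr]=0.\tag{9}$$

Ties are broken lexicographically, and $\tilde\beta=0$ if any step has no solution.

**Proposition 4.** *Assume (R1)–(R3), $d/\sqrt n\to\infty$, and that $\Gamma$ is positive definite. Uniformly over $\mathcal N_n$, the apparent intercept and slope scores of $\tilde\beta$ are exactly zero with probability tending to one, and*
$$\Delta(\tilde\beta)=O_p(n^{-1/2}),\qquad\mathcal E(\tilde\beta)\le\kappa\Bigl\{\frac{\mathcal P}{1-\zeta}+o_p(1)\Bigr\}.$$

The construction does not use $(\beta_0,Q_0)$, apart from $Q$ when it is declared known. Together the two propositions identify $\mathcal P$ as the infimum of the constants $c$ for which a uniformly faithful estimator can have $\Pr\{\mathcal E(b)\le c\kappa\}\to1$ uniformly over $\mathcal N_n$. This is the sense in which we call it the local minimax value. The constant in the $O_p(n^{-1/2})$ term depends on $\zeta$, and we do not claim that the infimum is attained.

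For the check of intercept and slope, $\tilde\beta$ is doubly calibrated. So $\mathcal P$ is also the price of double calibration.

## 4. Magnitude of the price

Let $\nu$ be the leverage-weighted law of the index under $(\beta_0,Q_0)$, defined by
$$\mathbb E_\nu g(\eta)=d^{-1}\,\mathbb E\{g(\eta)\,w(\eta)\,x^\top F^{-1}x\}.$$
This is a probability law. Put
$$\vartheta=\inf_m\ \lim_n\ \mathbb E_\nu\{w(\eta)(\eta-m)^2\}.$$

**Proposition 5.** *Under (R1)–(R3), the check of intercept and slope has*
$$\mathcal P=1+\frac1{r\vartheta},\tag{10}$$
*read as infinity if $r\vartheta=0$. The matrix $\Gamma$ is positive definite if $r\vartheta>0$. Moreover:*

*(i) $\vartheta\le\max_tt^2w(t)=0.4392\ldots$, with equality for some design;*

*(ii) if the predictors are Gaussian and $\eta\sim\mathcal N(0,\gamma^2)$, then*
$$\vartheta=\frac{\mathbb E\{w(\eta)^2\eta^2\}}{\mathbb E\,w(\eta)}\le\frac{\pi^2-6}{18},$$
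*and the bound is the limit as $\gamma\to\infty$.*

*Proof.* For $h=(1,t)$ we have $B_1=0$ and $B_2=F$. Thus $\psi_1=\psi_2=0$ and $\ell=(0,1)^\top$. The vectors $\mathbb E\{c_j(\eta)x\}$ have bounded norm, so centring contributes only $O(1/d)$ to the quantity defining $\Gamma^\phi$, and
$$a^\top\Gamma a=r\lim\mathbb E_\nu\{w(\eta)(a_1+a_2\eta)^2\}.$$
Maximizing (8) over $a_1$ and then $a_2$ gives (10). By (R1), $\mathbb E_\nu\eta^2$ is bounded, so $\mathbb E_\nu w(\eta)$ is bounded away from zero. Hence $r\vartheta>0$ makes $\Gamma$ positive definite.

For (i), take $m=0$. The maximum of $t^2w(t)$ is at the positive root $t_*=2.399\ldots$ of $t\tanh(t/2)=2$. Equality holds when one predictor is a fair random sign with coefficient $t_*$, the other predictors are independent standard normal variables, and all other coefficients vanish.

For (ii), use coordinates $(1,\eta/\gamma,z)$, with $z$ standard normal in $d-2$ dimensions and independent of $\eta$. Then $F$ is block diagonal with last block $\mathbb E\{w(\eta)\}I_{d-2}$. So $\nu$ converges to the law of $\eta$ reweighted by $w$, and the best $m$ is zero by symmetry. This gives the formula.

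For the bound, the identity $6w^2=w-w''$ and the moments of the logistic density give
$$\vartheta_\infty:=\int t^2w^2=\frac{\pi^2-6}{18},\qquad\int t^4w^2=\frac{7\pi^4}{90}-\frac{2\pi^2}3,\qquad\int t^2w=\frac{\pi^2}3.$$
The even function $g=w\,(t^2w-\vartheta_\infty)$ therefore has $\int g=0$ and $\int t^2g=0.289\ldots>0$. As a function of $v=t^2$ it has signs $-,+,-$.

Let $l(v)$ be the line that agrees with the convex function $e^{-v/(2\gamma^2)}$ at the two sign changes. The difference $e^{-v/(2\gamma^2)}-l(v)$ has signs $+,-,+$, and $l$ has negative slope. Hence
$$\int g(t)e^{-t^2/(2\gamma^2)}\,dt\le\int g(t)\,l(t^2)\,dt<0,$$
which gives $\vartheta\le\vartheta_\infty$. The limit follows by dominated convergence. ∎

**Table 1.** The price (10) of double calibration, as a multiple of the excess deviance of maximum likelihood. The first three rows are evaluated by quadrature.

| Design | Covariate law known | $N=n$ | $N=o(n)$ |
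|---|---|---|---|
| Gaussian, $\gamma=0.5$ | 21.9 | 42.7 | $\infty$ |
| Gaussian, $\gamma=1$ | 9.7 | 18.4 | $\infty$ |
| Gaussian, $\gamma=2$ | 6.6 | 12.2 | $\infty$ |
| Gaussian, $\gamma\to\infty$ | 5.7 | 10.3 | $\infty$ |
| Most favourable design | 3.3 | 5.6 | $\infty$ |

Three points follow from the table.

(a) The price does not fade as $p/n\to0$. It is absent for $p=O(\sqrt n)$ and is due in full throughout $\sqrt n\ll p\ll n$. Maximum likelihood would reach the same accuracy with $n/\mathcal P$ outcomes.

(b) Unlabelled patients are needed in numbers comparable to $n$. With $N=o(n)$, no doubly calibrated estimator attains even the rate $p/n$ uniformly over $\mathcal N_n$. In the last two columns "Gaussian" describes the centre of $\mathcal N_n$; the analyst is not told that $Q$ is Gaussian.

(c) Adding functions to the check enlarges the supremum in (8). The entries are therefore lower bounds for every check satisfying (R2) that includes the intercept and slope.

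## 5. Discussion

Ebrahim (2026) traced the failure of the usual calibration check to shrinkage. Once $p\gg\sqrt n$, in the settings studied here, a related failure affects every efficient estimator: the apparent and true slope scores cannot both be within sampling error of zero. A poor apparent slope is then not in itself evidence against the calibration null, and rescaling a fit until its apparent slope is one leaves the whole discrepancy in new patients.

We do not recommend the estimator of Section 3.3 for routine use. Its role is to show that the lower bound is exact. The size of the price supports adjusting the assessment instead, by a corrected test for the structural null or by held-out data for the calibration null. Our bounds place no restriction on either.

Three questions remain open.

(a) The exact price is proved only for $p=o(n)$. Proposition 1 covers proportional dimension, but only for new outcomes at the original covariates.

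(b) Group indicators do not satisfy (R2). For the Hosmer–Lemeshow statistic itself we have only (4), which needs the groups to be fine relative to $p/n$.

(c) The bounds let the coefficients vary in all $p$ directions. They do not describe models known to be sparse, or to depend on a few principal components, as the glaucoma model may. We therefore draw no numerical conclusion about those data.

## Supplementary material

### S.1. Preliminary expansions

The true model is $(\beta,Q)\in\mathcal N_n$, and all order symbols are uniform over $\mathcal N_n$. From here on $\eta$, $F$, $B_j$, $\psi_j$ and $\phi_j$ are computed under the true model, and a subscript $0$ marks values under $(\beta_0,Q_0)$.

By (R2), the functions $c_j$, $(y-\sigma)h_j'$ and $f_j'=(y-\sigma)h_j'-c_j$ are bounded and Lipschitz in $t$. For any bounded Lipschitz $g$, the Cauchy–Schwarz inequality and the moment bounds give
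$$\bigl\|\mathbb E_Q\{g(x^\top\beta)xx^\top\}-\mathbb E_{Q_0}\{g(x^\top\beta_0)xx^\top\}\bigr\|_{\rm op}=O(\epsilon_n^{1/2}).\tag{S.1}$$
So $F$, $B_j$ and the covariance matrices of the $\psi_j$ and $\phi_j$ are within $o(1)$ of their central values in operator norm. The limits in (R3) are unchanged, and $F\succeq I/(2K)$ for large $n$.

**Lemma 2.** *Let $g(t,y)$ be Lipschitz in $t$, and put $Z(b)=(P_n-P)\{g(x^\top b,y)x\}$. There is a constant $C$ such that, for any non-random radius $\varrho$, with probability tending to one,*
$$\sup_{\|b-\beta\|\le\varrho}\|Z(b)-Z(\beta)\|\le C\varrho\sqrt\kappa.$$

*Proof.* For a unit vector $u$, the variable $u^\top x\{g(x^\top b,y)-g(x^\top b',y)\}$ is dominated by a product of two sub-Gaussian variables. Its sub-exponential norm is therefore $O(\|b-b'\|)$.

Bernstein's inequality states that a mean of $n$ independent centred variables of sub-exponential norm at most $1$ exceeds $t$ in modulus with probability at most $2\exp\{-c_0n\min(t,t^2)\}$, for an absolute $c_0>0$ (Vershynin, 2018, Section 2.8). Take a union bound over a $1/2$-net of the unit sphere with at most $5^d$ points. Since $d\le n$, for $C_1$ large and every integer $i\ge1$,
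$$\Pr\{\|Z(b)-Z(b')\|>C_1i\sqrt\kappa\,\|b-b'\|\}\le e^{-4id}.$$

For each $i\ge1$ take a $2^{-i}\varrho$-net of the ball with at most $(3\cdot2^i)^d\le e^{2id}$ points, and let the net at level $0$ be $\{\beta\}$. Link each point to a nearest point of the previous level. Outside an event of probability $\sum_ie^{-2id}\to0$, every link at level $i$ has increment at most $C_1i\,2^{1-i}\varrho\sqrt\kappa$. Sum over $i$ and use the continuity of $Z$. ∎

Put $S=P_n[\{y-\sigma(\eta)\}x]$ and $D_j=(P_n-P)\{f_j'(\eta,y)x\}$. Both have norm $O_p(\sqrt\kappa)$. For fixed $M$, uniformly over $\|b-\beta\|\le M\sqrt\kappa$,
$$P_n[\{y-\sigma(x^\top b)\}x]=S-F(b-\beta)+O_p(\kappa),\tag{S.2}$$
$$\Delta_j(b)=(b-\beta)^\top D_j+O_p(n^{-1/2}+\kappa^{3/2}),\tag{S.3}$$
$$\mathcal E(b)=(b-\beta)^\top F(b-\beta)+O(\kappa^{3/2}).\tag{S.4}$$
Here (S.2) is Lemma 2 together with a Taylor expansion of the expectation. For (S.3), integrate $\nabla\Delta_j(b)=(P_n-P)\{f_j'(x^\top b,y)x\}$ along the segment from $\beta$, apply Lemma 2, and use $\Delta_j(\beta)=O_p(n^{-1/2})$. Equation (S.4) is a Taylor expansion with bounded third moments. By (S.4) and convexity, $\mathcal E(b)\le c\kappa$ implies $\|b-\beta\|\le M\sqrt\kappa$ for some $M=M(c)$ and all large $n$.

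Let $v$ be any random vector of norm $O_p(\sqrt\kappa)$. The mean log-likelihood minus $v^\top b$ is concave. By (S.2), its gradient points strictly inwards on the sphere $\|b-\beta\|=M\sqrt\kappa$, with probability arbitrarily near one for large $M$ and $n$. Hence $P_n[\{y-\sigma(x^\top b)\}x]=v$ is solvable with probability tending to one, and every solution satisfies
$$b-\beta=F^{-1}(S-v)+O_p(\kappa).\tag{S.5}$$

Let $\bar P$ be the empirical law of all $n+N$ covariate vectors, or $Q$ if it is known. Define
$$U_j=P_n\psi_j-(P_n-\bar P)\phi_j,\qquad W_j=\bar P\phi_j.$$
The definitions give the exact decomposition
$$D_j=B_jF^{-1}S+U_j-W_j.\tag{S.6}$$
The vectors $\{y-\sigma(\eta)\}x$, $\psi_j$ and $\phi_l$ have mean zero and zero cross-covariance matrices. The weights of $P_n-\bar P$ sum to zero, and their squares sum to $N/\{n(n+N)\}$. It follows that $S$, $U_j$ and $W_l$ have zero cross-covariance matrices. When $Q$ is known, $W_l=0$ and the same holds.

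Writing $\langle u,v\rangle=u^\top F^{-1}v$, we claim that, up to errors $o_p(\kappa)$,
$$\langle S,S\rangle=\kappa,\quad\langle S,D_j\rangle=\kappa\ell_j,\quad\langle S,U_j\rangle=0,\quad\langle U_j,U_l\rangle=\langle U_j,D_l\rangle=\kappa\Gamma_{jl}.\tag{S.7}$$
The expectations have these values up to $o(\kappa)$, by (S.6) and (R3).

For the variances, each vector is a sum over patients of independent centred terms. The one-dimensional marginals of the $i$th term have sub-Gaussian norm at most some $a_i$, where $\max_ia_i=O(1/n)$ and $\sum_ia_i^2=O(1/n)$. In an inner product, the diagonal terms contribute variance $O(d^2\sum_ia_i^4)=O(d^2/n^3)$. The off-diagonal terms contribute $O\{d(\sum_ia_i^2)^2\}=O(d/n^2)$. Both are $o(\kappa^2)$, which proves (S.7).

Equations (S.3)–(S.5) with $v=0$, together with (S.7), give (7).

### S.2. Proof of Proposition 3

Fix $c<\mathcal P$ and choose $a$ with $1+2a^\top\ell-a^\top\Gamma a>c$. The quantities $\Delta_j$, $B_j$, $\psi_j$, $\phi_j$ and $\ell_j$ are linear in $h_j$. We may therefore replace the check by the single function $h=\sum_ja_jh_j$ and drop the subscript $j$. Then $\ell$ and $\Gamma$ are scalars with $1+2\ell-\Gamma>c$.

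*Step 1: the prior.* For $\xi\in\mathbb R^d$ define
$$\frac{dQ_\xi}{dQ_0}=\exp\{\xi^\top\phi_0(x)-\Psi(\xi)\},$$
where $\Psi$ is the normalizing function. Since $\phi_0$ is centred and sub-Gaussian, $0\le\Psi(\xi)\le C\|\xi\|^2$. The second moment of this density is thus at most $\exp(4C\|\xi\|^2)$.

The Cauchy–Schwarz inequality now has three consequences. For $\|\xi\|\le1$, the covariance matrix of $\phi_0$ under $Q_\xi$ is bounded. In the same range, $Q_\xi$ is within $O(\|\xi\|)$ of $Q_0$ in total variation. For small $\|\xi\|$, $Q_\xi$ satisfies the moment bound with constant $2K$.

Choose $s_n$ with $\sqrt\kappa\ll s_n\ll\epsilon_n$. Draw $\beta-\beta_0$ and $\xi$ independently from $\mathcal N(0,s_n^2I/d)$, and let $Q=Q_\xi$. If $Q$ is known, set $\xi=0$. Then $(\beta,Q)\in\mathcal N_n$ with probability tending to one. So the expansions of Section S.1, and the hypothesis $\Delta(b)=o_p(\kappa)$, hold under the joint law.

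*Step 2: two directions that no statistic can follow.* We show that every statistic $u$ satisfies
$$u^\top S=o_p(\sqrt\kappa)\|u\|,\qquad u^\top W=o_p(\sqrt\kappa)\|u\|.\tag{S.8}$$

Apply Lemma 1 with $\theta=\beta$, counting $\xi$ among the data. The gradient is $nS-d(\beta-\beta_0)/s_n^2$, and we may take $\Lambda=X^\top X/4+(d/s_n^2)I$. This has norm $O_p(n)$, by Lemma 2 with $g(t,y)=t$. Hence
$$u^\top S=O_p(n^{-1/2}+\kappa/s_n)\|u\|,$$
which gives the first claim because $d\to\infty$ and $s_n\gg\sqrt\kappa$.

If $Q$ is known then $W=0$. Otherwise apply Lemma 1 with $\theta=\xi$ and $\Theta=\{\|\xi\|\le1/2\}$, counting $\beta$ among the data. The gradient is
$$(n+N)(\bar P-Q_\xi)\phi_0-d\xi/s_n^2.$$
By Step 1, for fixed $t$ and large $n$ we may take $\Lambda$ to be a constant multiple of $(n+N)I$. Therefore $u^\top(\bar P-Q_\xi)\phi_0=o_p(\sqrt\kappa)\|u\|$.

The difference between $W$ and $(\bar P-Q_\xi)\phi_0$ is
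$$(\bar P-Q_\xi)\bigl[\{(wh)(x^\top\beta)-(wh)(x^\top\beta_0)\}x\bigr].$$
Given parameters in $\mathcal N_n$, its mean squared norm is $O(\kappa\|\beta-\beta_0\|^2)=o(\kappa)$. This proves (S.8).

*Step 3: the trade-off.* Let $\delta=b-\hat\beta$, where $\hat\beta$ is the maximum likelihood estimate, set to zero if it does not exist. Then $\delta$ is a statistic. Work on the event $\mathcal E(b)\le c\kappa$. There $\|\delta\|=O_p(\sqrt\kappa)$ and, by (S.5),
$$b-\beta=F^{-1}S+\delta+O_p(\kappa).$$
By (S.4), (S.7) and (S.8),
$$\mathcal E(b)=\kappa+\delta^\top F\delta+o_p(\kappa).$$
Since $n^{-1/2}=o(\kappa)$, equations (S.3), (S.6) and (S.7) give
$$\Delta(b)=\kappa\ell+\delta^\top BF^{-1}S+\delta^\top U-\delta^\top W+o_p(\kappa).$$

By (S.1), replacing $BF^{-1}$ by the non-random matrix $B_0F_0^{-1}$ changes this by $o_p(\kappa)$. Applying (S.8) to the statistics $F_0^{-1}B_0\delta$ and $\delta$ then leaves
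$$\Delta(b)=\kappa\ell+\delta^\top U+o_p(\kappa).$$
Completing the square gives $\delta^\top F\delta\ge-2\delta^\top U-\langle U,U\rangle$. On the event $\mathcal E(b)\le c\kappa$ we therefore have
$$\frac{\mathcal E(b)}\kappa\ge1+2\Bigl\{\ell-\frac{\Delta(b)}\kappa\Bigr\}-\Gamma+o_p(1).\tag{S.9}$$

The right side converges in probability to $1+2\ell-\Gamma>c$. So the event has joint probability tending to zero. As the prior gives $\mathcal N_n$ probability tending to one, the proposition follows. ∎

### S.3. Proof of Proposition 4

Apply Section S.1 to the $n_1=n-\lfloor\zeta n\rfloor$ patients not held out, together with the unlabelled ones. Let $S$, $U_j$ and $D_j$ refer to that sample, and put $\kappa_1=d/n_1$. The limit $r_1$ of $N/(n_1+N)$ exists and is at least $r$; if $Q$ is known, $r_1=1$. So $\Gamma_1=\Gamma^\psi+r_1\Gamma^\phi\succeq\Gamma$ is positive definite.

*Step 1: the family.* Lemma 2 and a Taylor expansion of the expectation show that the first term of $\hat U_j$ is
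$$P_1[\{y-\sigma(\eta)\}h_j'(\eta)x]-B_j(\hat\beta-\beta)+O_p(\kappa).$$
By (S.5) this equals $P_1\psi_j+O_p(\kappa)$. Lemma 2, applied to $P_1$ and to $\bar P$, gives
$$(P_1-\bar P)\{c_j(\hat\eta)x\}=(P_1-\bar P)\phi_j+O_p(\kappa).$$
Thus $\hat U_j=U_j+O_p(\kappa)$.

Let $J$ be the $d\times2$ matrix $(e,\beta)$. By (S.5), uniformly for $(a,s)$ in bounded sets,
$$b(a,s)-\beta=F^{-1}\Bigl(S-\sum_ja_jU_j\Bigr)+\sqrt\kappa\,Js+O_p(\kappa).\tag{S.10}$$
The columns of $J$ are non-random and bounded, so $J^\top S$, $J^\top U_j$ and $J^\top D_j$ are $O_p(n^{-1/2})$. By (R1), the eigenvalues of $J^\top FJ$ are bounded away from zero and infinity.

*Step 2: the held-out sample.* Condition on all the other data. The whole family lies in a fixed subspace $\mathcal L$ of dimension at most $k+2$, spanned by $e$, $\hat\beta$ and the $\hat\beta^{(j)}$.

The contraction inequality states that composing with $1$-Lipschitz functions vanishing at zero at most doubles the expected supremum of the modulus of a Rademacher sum (Ledoux and Talagrand, 1991, Theorem 4.12). Symmetrize and apply it to $f_j(t,y)-f_j(0,y)$, noting that $f_j(0,y)$ is bounded. The projection of $x$ on $\mathcal L$ has bounded mean squared norm, so
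$$\sup_{b\in\mathcal L,\ \|b\|\le K+1}|(P_2-P)f_j(x^\top b,y)|=O_p(n^{-1/2}).\tag{S.11}$$
By (S.10), this covers all $b(a,s)$ with $(a,s)$ in a bounded set, with probability tending to one.

*Step 3: the equations have a solution.* By (S.3), (S.7), (S.10) and (S.11), uniformly on bounded sets,
$$\kappa_1^{-1}(P_1-P_2)f_j(x^\top b,y)=(\ell-\Gamma_1a)_j+o_p(1).$$
For the last two equations, apply (S.2) to the full sample and multiply by $(e,b)^\top=J^\top+O_p(\sqrt\kappa)$. The full-sample score also has product $O_p(n^{-1/2})$ with $J^\top$. Hence
$$\kappa^{-1/2}P_n\bigl[\{y-\sigma(x^\top b)\}(1,x^\top b)^\top\bigr]=-J^\top FJ\,s+o_p(1).$$

Put $a_*=\Gamma_1^{-1}\ell$. The scaled left sides of (9) form a continuous vector field. With probability tending to one, it points strictly inwards on any given sphere centred at $(a_*,0)$. By Brouwer's theorem it has a zero inside that sphere.

The zero of smallest norm therefore lies in a fixed bounded set with probability tending to one. The two expansions then show that it converges in probability to $(a_*,0)$.

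*Step 4: the conclusions.* The last two equations of (9) say that the apparent intercept and slope scores vanish. The first $k$ say that $P_1f_j=P_2f_j$ at $\tilde\beta$, so that $P_nf_j=P_2f_j$ there. By (S.11),
$$\Delta_j(\tilde\beta)=(P_2-P)f_j(x^\top\tilde\beta,y)=O_p(n^{-1/2}).$$
Finally, (S.4), (S.7) and (S.10) give
$$\mathcal E(\tilde\beta)=\kappa_1\{1+\ell^\top\Gamma_1^{-1}\ell+o_p(1)\}.$$
Since $\Gamma_1\succeq\Gamma$ and $\kappa_1/\kappa\to(1-\zeta)^{-1}$, the stated bound follows. ∎
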